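\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Risk}{Risk}

\title{\bf A Compressed Normal Form for\\ Differentially Private Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes what a network can compute under pure differential privacy when an eavesdropper sees every message and adjacent cost functions differ by a linear term of slope at most $\delta$. Suppose that $\epsilon\le1$ and that the number of agents $n$ exceeds a fixed polynomial in the dimension $d$. We prove that every $\epsilon$-private algorithm, even one with infinitely many rounds and unlimited bandwidth, can be simulated from $2d$ adaptively chosen noisy directional derivatives of the global cost, of total precision $O(\epsilon^2/(n\delta^2))$. Conversely, every such scheme has an $O(\epsilon)$-private implementation. Hence the private communication of any algorithm can be compressed to $2d$ short integers per link and direction, with vanishing loss of accuracy for every global cost and every bounded loss, at the price of an absolute constant factor in $\epsilon$. A weaker but exact simulation holds for all $n\ge2$. As an application, we show that one coordinate of a well-conditioned minimizer can be as hard to compute privately as the whole vector.
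\end{abstract}

\section{Introduction}

In distributed optimization, $n$ agents exchange messages in order to minimize the sum of their cost functions. The messages reveal information about the costs, and Huang et al.\ (2015) proposed to limit this leakage by differential privacy. Ding et al.\ (2022) combined linear convergence with privacy over an infinite horizon by injecting decaying noise into gradient tracking.

Bandwidth is a second constraint. Xie et al.\ (2023a) introduced CPGT, a private gradient tracking algorithm that works with any contractive compressor. Its limit $x^\infty$ satisfies
\begin{equation}\label{eq:limit}
\sum_{i=1}^n\nabla f_i(x^\infty)=\zeta,
\end{equation}
where $-\zeta$ is the total noise injected into the trackers. Thus the limit is that of objective perturbation (Chaudhuri et al., 2011), whatever the compressor and the stepsize. Later work treats nonconvex costs (Xie et al., 2023b) and local updates (Maithripala et al., 2026). In all three papers the infinite-horizon guarantee is for adjacent costs that differ by a linear term.

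Equation~\eqref{eq:limit} shows that one particular algorithm gains no accuracy from unlimited bandwidth. It leaves open whether a different algorithm could use that bandwidth, together with nonlinear messages and endless interaction, to do something that noisy gradients cannot. Minimax bounds (Beimel et al., 2008; Lowy and Razaviyayn, 2021; Salgia et al., 2025) do not settle this, because each concerns one loss and the worst problem of a class. Nozari et al.\ (2017) show that one-shot noise is optimal, but within a parametric family of consensus algorithms.

A few results do cover all algorithms. Kairouz et al.\ (2014) proved that randomized response dominates every interactive protocol when each party holds one bit. For larger inputs, exact universal optimality fails even with a trusted curator (Brenner and Nissim, 2010). A single private message can be compressed generically (Bassily and Smith, 2015; Liu et al., 2024), but applying this message by message gives a cost that grows with the number of rounds. Without privacy, streaming algorithms and one-way protocols for functions of a sum reduce to linear sketches (Li et al., 2014; Hosseini et al., 2018). The latter reduction needs at least $10d$ parties and is the closest in spirit to ours. We borrow from it the idea of splitting the sum at random among the parties.

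In this paper we determine the power of all private algorithms in the model of Xie et al.\ (2023a). The contributions are as follows.
\begin{enumerate}
\item In a large network, every private algorithm can be simulated from $2d$ noisy linear probes of the global gradient (Theorem~\ref{th:sim}), and every probing scheme has a private compressed implementation (Theorem~\ref{th:cpp}). The two directions match up to an absolute constant. So compression costs only a constant factor in $\epsilon$, for every algorithm, global cost and bounded loss (Theorem~\ref{th:main}).
\item In a network of any size $n\ge2$, the whole transcript of any private algorithm can be generated exactly from one point of the form~\eqref{eq:limit}, with a noise level that does not depend on $d$ (Theorem~\ref{th:exact}).
\item For costs with condition number $3$, the optimal error in a single coordinate of the minimizer can have order $d\delta/(\epsilon\mu\sqrt n)$. This is $d$ times the order for quadratic costs and $d\sqrt n$ times the error of a trusted curator (Theorem~\ref{th:coord}).
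\end{enumerate}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:main} presents the algorithm and the simulation theorems. Section~\ref{sec:app} gives the application and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\emph{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. We write $\gamma_V$ for the law $\N(0,V)$ and for its density, $*$ for convolution, and $\hat\rho$ for the characteristic function of $\rho$. TV stands for total variation distance. A positive function is $\lambda$-\emph{log-Lipschitz} if its logarithm is $\lambda$-Lipschitz. The letters $c,c_0,C,C_0,C_1,C_2$ denote positive absolute constants; $c$ and $C$ may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Distributed Optimization}
The agents want to minimize $\sum_{i=1}^nf_i(x)$ over $x\in\R^d$.

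\begin{assumption}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

We separate the linear part of each cost by writing
\[
f_i(x)=g_i(x)-\theta_i^Tx,\qquad \theta_i=-\nabla f_i(0),\qquad s=\sum_{i=1}^n\theta_i .
\]
The global cost depends on $\theta=(\theta_1,\dots,\theta_n)$ only through $s$. Its minimizer $x^*(s)$ solves $\sum_i\nabla g_i(x)=s$, and the point in~\eqref{eq:limit} is $x^*(s+\zeta)$.

\subsection{Communication Model}
The agents are the nodes of a connected undirected graph. An \emph{algorithm} $\A$ produces a transcript $H=(H_1,H_2,\dots)$ of messages in standard Borel spaces. The agents speak in cyclic order, and a message may be empty. Given the earlier messages, the law of a message of agent $i$ depends on $\theta$ only through $\theta_i$. The output is a function of $H$.

This is the usual model of interactive protocols. It covers internal states, independent private coins, public coins and arbitrary compressors. It excludes pre-shared secrets. It includes CPGT, whose limit can be read from the transmitted state estimates.

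\subsection{Differential Privacy}
\begin{definition}\label{def:dp}
Inputs $\theta,\theta'$ are \emph{$\delta$-adjacent} if they differ in one entry $i$ and $\|\theta_i-\theta_i'\|\le\delta$. An algorithm is \emph{$\epsilon$-private} if the laws of $H$ satisfy $\PP_\theta\le e^\epsilon\PP_{\theta'}$ for all $\delta$-adjacent inputs. Throughout, $\lambda=\epsilon/\delta$.
\end{definition}

\begin{remark}
This is the privacy notion of Xie et al.\ (2023a) under their Assumption~4. It does not protect the functions $g_i$, so we regard them as fixed and public. Our simulation theorems and lower bounds also apply to algorithms that are private for the wider adjacency $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\delta$, since those satisfy Definition~\ref{def:dp}.
\end{remark}

\subsection{Probing Schemes and Accuracy}
\begin{definition}
A \emph{probing scheme} with $r$ probes and \emph{energy} $B$ is a centralized randomized procedure. For $k=1,\dots,r$ it chooses $a_k\in\R^d$ from the earlier answers and receives $o_k=a_k^Ts+\N(0,1)$, with fresh noise. It must satisfy $\sum_k\|a_k\|^2\le B$ whatever the answers are. It then produces an output.
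\end{definition}

A probe is a noisy directional derivative of the global cost. A scheme involves no agents and no privacy constraint.

A \emph{loss} is a measurable function of $s$ and the output with values in $[0,1]$. An example is the indicator that the output is far from $x^*(s)$ in some norm. We let $\Risk(\A,s)$ be the supremum of the expected loss over all $\theta$ with sum $s$.

Given a density $\phi$, the \emph{$\phi$-split} of $s$ is the random input
\begin{equation}\label{eq:split}
\theta_i=\frac yn+z_i,\qquad y=s-\sum_{j=1}^nz_j,\qquad z_1,\dots,z_n\ \text{i.i.d.\ with density }\phi .
\end{equation}
Its sum is exactly $s$, so the expected loss on it is at most $\Risk(\A,s)$.

\section{Main Results}\label{sec:main}

\subsection{Algorithm Description}
Algorithm~\ref{alg}, Compressed Private Probing (CPP), runs a given scheme on the network. Each agent perturbs its cost once by a linear term $\zeta_i$ with a multivariate Laplace law, and then answers probes with Gaussian noise. Gaussian noise alone never gives pure privacy, but the combination does. The common perturbation correlates the answers, and the recursion
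\begin{equation}\label{eq:rec}
\sigma_k=\big(1-\tau_0a_k^TR_{k-1}^{-1}a_k\big)^{1/2},\qquad
b_k=\frac{R_{k-1}^{-1}a_k}{\sigma_k},\qquad
R_k=R_{k-1}-\tau_0a_ka_k^T
\end{equation}
removes the correlation. Here $R_0=I$ and $\tau_0=1/(2B)$, so $R_k\succeq I/2$ and $\sigma_k>0$.

\begin{algorithm}[h]
\caption{CPP}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a scheme with $r$ probes and energy $B$, a spanning tree, and public coins with which all agents run the same copy of the scheme.
\STATE \textbf{Initialization:} set $h_0=0$. Agent $i$ privately draws an exponential variable $\tau_i$ with mean $\tau_0/n$, and then $\zeta_i\sim\N(0,\tau_iI)$.
\FOR{$k=1,\dots,r$}
\STATE Get $a_k$ from the scheme and compute~\eqref{eq:rec}.
\STATE Agent $i$ forms $m_{i,k}=b_k^T(\theta_i+\zeta_i)+\N(0,\frac1{2n})$ with private noise, and rounds $n^2m_{i,k}$ to the nearest integer.
\STATE Add these integers up the tree and send their total $M_k$ back down.
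\STATE Set $\tilde o_k=M_k/n^2+\N(0,\frac12)$ with public noise.
\STATE Give the scheme the answer $o_k=\sigma_k\tilde o_k-\tau_0a_k^Th_{k-1}$, and set $h_k=h_{k-1}+\tilde o_kb_k$.
\ENDFOR
\STATE \textbf{Output:} the output of the scheme.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Accuracy of CPP}
\begin{theorem}\label{th:cpp}
For all $n$ and $d$, CPP is $\epsilon$-private with $\epsilon=\delta\sqrt{8nB}$. On every input $\theta$, its output is within TV $\frac1{2\sqrt n}+\frac r{2n}$ of the output of the scheme on $s$. Each tree edge carries $r$ integers in each direction, each of expected length $O(\log(n+d+\lambda\max_i\|\theta_i\|))$ bits.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cpp}. \end{proof}

The next lemma shows that $2d$ probes always suffice. The determinant-doubling count in its proof is familiar from linear bandits (Abbasi-Yadkori et al., 2011).

\begin{lemma}\label{lem:sparse}
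Any scheme with energy $B$ can be reproduced exactly, for all $s$, by a scheme with $2d$ probes and energy $4B$.
\end{lemma}
\begin{proof}
Let $\Lambda_k=(B/d)I+\sum_{j\le k}a_ja_j^T$, where the $a_j$ are the probes of the old scheme. Let $S$ be the sum of $ww^T$ over the probes $w$ that the new scheme has made. It starts with $d$ coordinate probes giving $S=2\Lambda_0$, and it maintains $\Lambda_k\preceq S\preceq2\Lambda_k$ as follows. When $a_k$ is requested, diagonalize simultaneously: $\Lambda_k=\sum_jw_jw_j^T$ and $S=\sum_j\alpha_jw_jw_j^T$, with $0<\alpha_j\le2$. For each $\alpha_j<1$, make the probe $\sqrt{2-\alpha_j}\,w_j$. Each such probe at least doubles $\det S$. Since $\tr S\le2\tr\Lambda_k\le4B$, we have $\det S\le(4B/d)^d$. So at most $d$ such probes are made.

To answer the old scheme, keep a vector $U$ whose law given the simulated history is $\N(Ps,P)$, where $P=S-\sum_{j<k}a_ja_j^T$. A new probe $w$ with answer $o$ adds $ow$ to $U$. Since $P\succ a_ka_k^T$, we may return
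\[
o_k=a_k^TP^{-1}U+\N(0,\,1-a_k^TP^{-1}a_k)
\]
and replace $U$ by $U-o_ka_k$. Then $o_k\sim\N(a_k^Ts,1)$. As $\Cov(U,o_k)=a_k$, the new $U$ is independent of $o_k$, and it has the required law with $P-a_ka_k^T$ in place of $P$.
\end{proof}

\subsection{Every Private Algorithm Is a Probing Scheme}
The converse of Theorem~\ref{th:cpp} is the central result.

\begin{theorem}\label{th:sim}
There is an absolute constant $C_0$ with the following property. Let $\epsilon\le1$, $0<\eta<1/2$ and
\begin{equation}\label{eq:n}
n\ge C_0\,d^8\log^4(n/\eta).
\end{equation}
Then there is a density $\phi$, supported in the ball of radius $\pi d/\lambda$, such that every $\epsilon$-private algorithm $\A$ is simulated by a scheme with $2d$ probes and energy $768\lambda^2/n$. Precisely, for every $s\in\R^d$, the output of the scheme is within TV $\eta$ of the entire transcript of $\A$ on the $\phi$-split of $s$.
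\end{theorem}
\begin{proof} See Appendix~\ref{app:sim}. \end{proof}

The idea is that, after any number of messages, the posterior law of $s$ is a convolution of $n$ densities that privacy keeps smooth. It therefore has a Gaussian factor, up to an exponentially small error. The posterior covariance is nearly decreasing in time. The scheme follows it with one Gaussian observation of $s$ that is refined gradually, and so it pays only for the final precision.

\begin{theorem}\label{th:main}
Under the conditions of Theorem~\ref{th:sim}, for every $\epsilon$-private algorithm $\A$ there is an $80\epsilon$-private instance $\A'$ of CPP with $r=2d$ such that
\[
\Risk(\A',s)\le\Risk(\A,s)+\eta+n^{-1/2}
\]
for every $s\in\R^d$ and every loss simultaneously.
\end{theorem}
\begin{proof}
Run CPP on the scheme of Theorem~\ref{th:sim}, and apply the output map of $\A$ to the simulated transcript. By Theorem~\ref{th:cpp}, the privacy level is $\sqrt{8\cdot768}\,\epsilon<80\epsilon$. On any input with sum $s$, the output is within TV $\eta+\frac1{2\sqrt n}+\frac dn\le\eta+n^{-1/2}$ of the output of $\A$ on the $\phi$-split of $s$.
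\end{proof}

\begin{remark}
Fix any loss and any set of values of $s$. Let $\mathcal R_{\rm priv}(\epsilon)$ and $\mathcal R_{\rm probe}(B)$ be the minimax risks of private algorithms and of schemes on that set. Under the same conditions, Theorems~\ref{th:cpp} and~\ref{th:sim} and Lemma~\ref{lem:sparse} give
\[
\mathcal R_{\rm probe}\Big(\frac{768\lambda^2}n\Big)-\eta\ \le\ \mathcal R_{\rm priv}(\epsilon)\ \le\ \mathcal R_{\rm probe}\Big(\frac{\lambda^2}{32n}\Big)+n^{-1/2}.
\]
So the network and its privacy requirement act only through the number $\epsilon^2/(n\delta^2)$.
\end{remark}

\begin{remark}
Uncompressed gradient tracking sends $2d$ numbers over a link in each iteration, whereas $\A'$ sends $2d$ in total. This count excludes the public coins and any exchange of the unprotected functions $g_i$. We do not claim that the simulation is computationally efficient.
\end{remark}

\subsection{Networks of Any Size}
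Without~\eqref{eq:n} we obtain a simulation that uses more energy, but is exact and nonadaptive.

\begin{theorem}\label{th:exact}
Let $n\ge2$, $\epsilon>0$, $t>0$ and $0<q<\exp(-2\epsilon-\lambda^2t/2)$. Let $N$ be a sum of $\lfloor n/2\rfloor$ independent variables with law $(1-q)q^j$, $j\ge0$, and given $N$ let $\zeta\sim\N(0,tNI)$. There is a density $\phi$ such that, for every $\epsilon$-private algorithm, some randomized function of $s+\zeta$ has exactly the law of its transcript on the $\phi$-split of $s$, for every $s$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

\begin{remark}
The point $x^*(s+\zeta)$ determines $s+\zeta$, so one solution of~\eqref{eq:limit} generates the transcript of every private algorithm. Take $t=\sqrt\epsilon/\lambda^2$ and $q$ near its bound. As $\epsilon\to0$, each coordinate of $\zeta$ has variance $(2-o(1))\lfloor n/2\rfloor/\lambda^2$. This is the right order, since Laplace noise releases any one coordinate of $s$ with variance $2n/\lambda^2$.
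\end{remark}

\section{Application}\label{sec:app}

Suppose that only the first coordinate $x_1^*$ is wanted. A trusted curator attains error $1/(\lambda\mu n)$, because $x_1^*$ is $1/(n\mu)$-Lipschitz in $s$. For quadratic costs $x_1^*$ is affine in $s$, and the agents attain error $\sqrt2/(\lambda\mu\sqrt n)$ by releasing one noisy scalar each.

For general costs, each agent can add Laplace noise of scale $\sqrt d/\lambda$ to every coordinate of $\theta_i$. This is $\epsilon$-private, and~\eqref{eq:limit} gives
\begin{equation}\label{eq:op}
\E\|x^\infty-x^*\|\le\frac{\sqrt2\,d}{\lambda\mu\sqrt n}.
\end{equation}
(The factor $\sqrt d$ in the scale converts Euclidean adjacency into $\ell_1$ adjacency. The dimension-free budget in Theorem~2 of Xie et al.\ (2023a) needs the same conversion.) One might hope to improve on~\eqref{eq:op} by spending the whole budget on the coordinate of interest. In general this is impossible.

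\begin{theorem}\label{th:coord}
Let $\epsilon\le1$ and let $d$ exceed an absolute constant. If~\eqref{eq:n} holds with $\eta=0.01$, there are $g_1=\dots=g_n$ satisfying Assumption~\ref{as:f} with $L=3\mu$ such that the output $\hat x_1$ of every $\epsilon$-private algorithm obeys
\[
\sup_\theta\E|\hat x_1-x_1^*|\ge\frac{c\,d\,\delta}{\epsilon\mu\sqrt n}.
\]
For every $n\ge2$, the same statement holds with $\sqrt d$ in place of $d$ in the bound.
\end{theorem}
\begin{proof} See Appendix~\ref{app:coord}. \end{proof}

The first bound matches~\eqref{eq:op}. McGregor et al.\ (2010) found gaps between two parties and a curator for discrete functions. Theorem~\ref{th:coord} gives a tight gap for many parties, within well-conditioned convex optimization.

\section{Conclusion}\label{sec:con}
In a large network, private algorithms and noisy probes of the global gradient have the same power up to a constant factor in $\epsilon$, and $2d$ integers per link and direction realize all of it. We have not optimized the factor $80$ or the exponent in~\eqref{eq:n}. We do not know whether Theorem~\ref{th:sim} holds for a number of agents independent of $d$.

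\appendix

\section{The proof of Theorem~\ref{th:cpp}}\label{app:cpp}

\subsection{Supporting Lemma}
The first inequality below is an elementary relative of the estimate of Li and Yau (1986).

\begin{lemma}\label{lem:heat}
Let $p_0(u)=\prod_k\exp(-(m_k-w_k^Tu)^2/2)$, $p_\tau=\gamma_{\tau I}*p_0$ and $J=\sum_k\|w_k\|^2$. Then
\begin{equation}\label{eq:heat}
\|\nabla p_\tau\|^2/p_\tau\le2\partial_\tau p_\tau+Jp_\tau .
\end{equation}
If $\tau$ is exponential with mean $\bar\tau$, then $\E p_\tau$ is $\sqrt{2/\bar\tau+J}$-log-Lipschitz.
\end{lemma}
\begin{proof}
With $\Lambda=\sum_kw_kw_k^T$, the Hessian of $\log p_\tau$ is $-\Lambda(I+\tau\Lambda)^{-1}$. Hence $\Delta\log p_\tau\ge-J$. Now~\eqref{eq:heat} follows from
\[
2\partial_\tau p_\tau=\Delta p_\tau=\|\nabla p_\tau\|^2/p_\tau+p_\tau\Delta\log p_\tau .
\]
Put $p=\E p_\tau$. Integration by parts in $\tau$ gives $\E\,\partial_\tau p_\tau=(p-p_0)/\bar\tau\le p/\bar\tau$. By the Cauchy--Schwarz inequality,
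\[
\|\nabla p\|^2/p\le\E\big[\|\nabla p_\tau\|^2/p_\tau\big]\le(2/\bar\tau+J)\,p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:cpp}}
The Sherman--Morrison formula and~\eqref{eq:rec} give
\begin{equation}\label{eq:sm}
R_k^{-1}=I+\tau_0\sum_{j\le k}b_jb_j^T .
\end{equation}
Since $I/2\preceq R_r\preceq I$, we have $R_r^{-1}-I\preceq2(I-R_r)$. Thus $\sum_k\|b_k\|^2\le2B$.

(a) \emph{Privacy.} Reveal the public coins and all the unrounded $m_{i,k}$. The true transcript is a function of these, and each $b_k$ is determined by the coins and the earlier rounds. The joint density of the $m_{i,k}$ is therefore a product over agents. As a function of $\theta_i$, the factor of agent $i$ is proportional to a function $\E p_\tau$ as in Lemma~\ref{lem:heat}, with $2/\bar\tau=4nB$ and $J=2n\sum_k\|b_k\|^2\le4nB$. So it is $\sqrt{8nB}$-log-Lipschitz.

(b) \emph{Accuracy.} Rounding shifts $\tilde o_k$ by at most $1/(2n)$. Because of the public Gaussian noise, the runs with and without rounding can be coupled to agree except with probability $r/(2n)$. Without rounding, $\tilde o_k=b_k^T(s+\zeta)+\N(0,1)$, where $\zeta=\sum_i\zeta_i$ has law $\N(0,\tau I)$ given $\tau=\sum_i\tau_i$.

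Suppose first that $\tau=\tau_0$. By~\eqref{eq:sm}, given the earlier answers, $s+\zeta$ is Gaussian with mean $R_{k-1}(s+\tau_0h_{k-1})$ and covariance $\tau_0R_{k-1}$. Hence $\tilde o_k$ has conditional mean $a_k^T(s+\tau_0h_{k-1})/\sigma_k$ and variance $1+\tau_0b_k^TR_{k-1}b_k=\sigma_k^{-2}$. So $o_k$ has conditional law $\N(a_k^Ts,1)$, as the scheme requires.

For general $\tau$, the density of $(\tilde o_k)_k$ at a fixed point is a constant times $p_\tau(s)$, with $p_\tau$ as in Lemma~\ref{lem:heat} and $J\le2B$. By~\eqref{eq:heat}, $\partial_\tau\log p_\tau\ge-B$. So the laws for $\tau$ and $\tau_0$ are within TV $B|\tau-\tau_0|$. Finally, $B\,\E|\tau-\tau_0|\le B\tau_0/\sqrt n=1/(2\sqrt n)$.

(c) \emph{Bits.} We have $\E|m_{i,k}|\le\sqrt{2B}(\|\theta_i\|+\E\|\zeta_i\|)+1\le\lambda\|\theta_i\|+\sqrt d+1$. A transmitted integer is a sum of at most $n$ rounded values $n^2m_{i,k}$. Jensen's inequality bounds its expected length.\qed

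\section{The proof of Theorem~\ref{th:sim}}\label{app:sim}

\subsection{Supporting Lemmas}
The product form in the first lemma is standard; see McGregor et al.\ (2010) and Kairouz et al.\ (2014).

\begin{lemma}\label{lem:prod}
Consider the transcript of an $\epsilon$-private algorithm up to a stopping time $T\le\infty$. Then $d\PP_\theta/d\PP_0=\prod_i\ell_i(\theta_i)$, where $\ell_i$ depends on the transcript and changes only when agent $i$ speaks. For almost every transcript there are $\lambda$-log-Lipschitz functions $\tilde\ell_i$ with $\tilde\ell_i\le\ell_i\le e^\epsilon\tilde\ell_i$ Lebesgue-almost everywhere.
\end{lemma}
\begin{proof}
Chaining adjacent inputs gives $\PP_\theta\le e^{\epsilon+\lambda\|\theta_i-\theta_i'\|}\PP_{\theta'}$ when only entry $i$ differs. In particular all the laws are equivalent. For a fixed finite $T$, let $\ell_i(\theta_i)$ be the product of the conditional densities of the messages of agent $i$ under $\theta_i$ relative to $0$, in jointly measurable versions. This is the likelihood ratio of the input whose only nonzero entry is $\theta_i$, so it is a bounded martingale in $T$. Optional stopping and martingale convergence extend the formula to all $T$.

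By Fubini's theorem, for almost every transcript, $\ell_i(u)\le e^{\epsilon+\lambda\|u-v\|}\ell_i(v)$ for almost all $(u,v)$. Put $\tilde\ell_i(u)=\operatorname*{ess\,inf}_v\ell_i(v)e^{\lambda\|u-v\|}$. This function is $\lambda$-log-Lipschitz and at least $e^{-\epsilon}\ell_i$ almost everywhere. It is at most $\ell_i$ at every point of approximate continuity of $\ell_i$.
\end{proof}

Let $P_s$ be the law of $\omega=(y,H_{\le T})$ under the split~\eqref{eq:split}. Let $Q_y$ be the law of the experiment in which $y$ is fixed and $\theta_i=y/n+z_i$ with i.i.d.\ $z_i\sim\phi$. Under $Q_y$, given the transcript, the $z_i$ are independent with densities
\[
\rho_i(z)\propto\phi(z)\,\ell_i(y/n+z).
\]
Define the $\sigma$-finite measure $Q(d\omega)=dy\,Q_y(dH_{\le T})$. Changing variables from $z_1$ to $y$ in~\eqref{eq:split} shows that, for every $s$,
\begin{equation}\label{eq:conv}
P_s(d\omega)=p_\omega(s)\,Q(d\omega),\qquad p_\omega(s)=(\rho_1*\dots*\rho_n)(s-y).
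\end{equation}
Also, $p_\omega$ is the conditional density of $y+\sum_iz_i$ under $Q_y$, so it is a martingale in $T$.

In the rest of this appendix we rescale $\theta$ so that $\lambda=1$. Put $D=\pi d$ and $\Omega=[-\pi\sqrt d,\pi\sqrt d]^d$, so that $\|z\|\le D$ on $\Omega$. We use the cosine-squared prior
\[
\phi=\psi^2,\qquad\psi(z)\propto\mathbf 1_\Omega(z)\prod_{j=1}^d\cos\frac{z^{(j)}}{2\sqrt d},
\]
where $z^{(j)}$ is the $j$th coordinate. Put $K=C_2d\log(n/\eta)$. The constants $C_1$ (below) and $C_2$ are chosen large first. Then $C_0$ is chosen so that, by~\eqref{eq:n}, $n/(d^4K^4)$ is as large as needed.

\begin{lemma}\label{lem:post}
Almost surely, each $\rho_i$ is supported in $\Omega$ and has the following properties.
\begin{enumerate}
\item[(i)] $\rho_i\le e^{8d}$.
\item[(ii)] $\tr\Cov(\rho_i)^{-1}\le6$.
\item[(iii)] Every probability density $\rho\ge\rho_i/2$ satisfies $|\hat\rho(\xi)|\le\exp(-c\min\{1,\|\xi\|^2\})$.
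\end{enumerate}
Consequently $\Sigma=\sum_i\Cov(\rho_i)$ satisfies $\tr\Sigma^{-1}\le6/n$ and $\Sigma\succeq(n/6)I$.
\end{lemma}
\begin{proof}
Part (i) holds because $\phi\le1$ and $\ell_i$ varies by a factor of at most $e^{1+2D}$ on a translate of $\Omega$.

By Lemma~\ref{lem:prod}, $\rho_i\ge e^{-1}\rho^\circ$ for a probability density $\rho^\circ=(\psi u)^2$ with $\|\nabla\log u\|\le1/2$. Since $-\Delta\psi=\psi/4$ in $\Omega$ and $\psi$ vanishes on the boundary, the Fisher information matrix $J$ of $\rho^\circ$ satisfies
\[
\tr J=4\int\|\nabla(\psi u)\|^2=\int\psi^2u^2+4\int\psi^2\|\nabla u\|^2\le2 .
\]
The Cram\'er--Rao inequality gives $\Cov(\rho_i)\succeq e^{-1}\Cov(\rho^\circ)\succeq e^{-1}J^{-1}$, which proves (ii).

For $z\sim\rho^\circ$, choose $\alpha$ with $|\hat\rho^\circ(\xi)|=\E\cos(\xi^Tz-\alpha)$. Integration by parts in the direction of $\xi$ gives
\[
\|\xi\|^2|\hat\rho^\circ(\xi)|^2\le2\,\E\sin^2(\xi^Tz-\alpha)\le2\big(1-|\hat\rho^\circ(\xi)|^2\big).
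\]
So $|\hat\rho^\circ(\xi)|^2\le2/(2+\|\xi\|^2)$. Since $\rho\ge\rho^\circ/(2e)$, part (iii) follows. The last claim follows from (ii) and the convexity of $X\mapsto\tr X^{-1}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\kappa=2n\,e^{8d-K/8}$. For densities as in Lemma~\ref{lem:post} there is a probability measure $w$, depending measurably on them, such that $\rho_1*\dots*\rho_n-w*\gamma_{\Sigma/4}$ has $L^1$ norm and $L^\infty$ norm at most $\kappa$.
\end{lemma}
\begin{proof}
Partition $\{2,\dots,n\}$ into blocks with sizes between $N_0=\lceil C_1d^2K^3\rceil$ and $2N_0$. Fix a block of size $N$. Steps (a) and (b) are the classical Fourier and tilting arguments, with the dimension tracked.

(a) \emph{The density at the mean.} Take $N$ independent vectors whose densities are within a factor $2$ of those in the block. The covariance $W$ of their sum satisfies $(N/12)I\preceq W\preceq ND^2I$. Center the vectors and multiply them by $W^{-1/2}$. This gives vectors $X_i$ with $\|X_i\|\le\beta:=2D\sqrt{12/N}$, and $\beta K^{3/2}=O(C_1^{-1/2})$. Let $p$ be the density of $\sum_iX_i$.

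Let $v_i=\E(\xi^TX_i)^2$. If $\beta\|\xi\|\le1/4$, Taylor's formula gives $|\log\E e^{\mathrm i\xi^TX_i}+v_i/2|\le\beta\|\xi\|v_i$. Summing over $i$,
\[
\big|\log\hat p(\xi)+\|\xi\|^2/2\big|\le\beta\|\xi\|^3 .
\]
We compare $\int\hat p$ with $\int e^{-\|\xi\|^2/2}=(2\pi)^{d/2}$ on three regions.
\begin{itemize}
\item On $\|\xi\|^2\le K$, the relative error is $O(\beta K^{3/2})$.
\item On $K<\|\xi\|^2\le(4\beta)^{-2}$, we have $|\hat p|\le e^{-\|\xi\|^2/4}$. This region, and the whole Gaussian tail, each contribute at most $2^de^{-K/8}(2\pi)^{d/2}$.
\item On $\|\xi\|>(4\beta)^{-1}$, we have $\|W^{-1/2}\xi\|^2\ge c/d^4$. Apply (iii) to $N-2$ factors, and (i) with Plancherel's theorem to the other two. The contribution is at most $2(ND^2)^{d/2}(2\pi)^de^{8d}e^{-cN/d^4}$. This is negligible because $N/d^4\ge C_1K\ge C_1d\log n$.
\end{itemize}
Fourier inversion now gives $p(0)\ge0.9(2\pi)^{-d/2}$.

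(b) \emph{A lower bound on a large ball.} Let $X_i$ and $p$ now come from the block densities themselves, and put $\Psi(h)=\log\E\exp(h^T\sum_iX_i)$. For $\|h\|\le4\sqrt K$, exponential tilting by $h$ changes each density by a factor within $e^{\pm\alpha}$, where $\alpha=8\beta\sqrt K$. Hence $e^{-\alpha}I\preceq\nabla^2\Psi(h)\preceq e^\alpha I$.

Let $\|x\|^2\le K$. The function $\Psi(h)-h^Tx$ vanishes at $0$ and is positive on $\|h\|=4\sqrt K$. So it has an interior minimizer $h$, where its value is at least $-e^\alpha\|x\|^2/2$. The tilted sum has mean $x$, so (a) applies to its density $p^h$ at $x$. Since $\alpha K$ is small,
\[
p(x)=e^{\Psi(h)-h^Tx}p^h(x)\ge0.9(2\pi)^{-d/2}e^{-\alpha d/2-e^\alpha\|x\|^2/2}\ge\tfrac12\gamma_I(x).
\]
Also $\gamma_I(\|x\|^2>K)\le2^{d/2}e^{-K/4}\le e^{-K/8}$. So the law of the sum over block $j$ is within $e^{-K/8}$ in $L^1$ of an equal mixture of two probability laws, one of which is Gaussian with the block's covariance $W_j$.

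(c) \emph{Combining the blocks.} The convolution of these mixtures is an average over a uniformly random set $S$ of blocks. The term indexed by $S$ has a Gaussian factor with covariance $\sum_{j\in S}W_j$. We use the matrix Chernoff bound (Tropp, 2012): if independent matrices satisfy $0\preceq Y_j\preceq bI$ and $\sum_j\E Y_j=I/2$, then $\sum_jY_j\succeq I/3$ except with probability $de^{-1/(36b)}$. Normalizing by $\sum_jW_j$, we may take $b=12N_0D^2/(n-1)$. So, except with probability $e^{-K}$,
\[
\sum_{j\in S}W_j\succeq\tfrac13\sum_jW_j\succeq\Sigma/4 .
\]
Replace each exceptional term by $\gamma_{\Sigma/4}$. Then $\rho_2*\dots*\rho_n$ is within $2ne^{-K/8}$ in $L^1$ of a probability law with the factor $\gamma_{\Sigma/4}$. Convolve with $\rho_1$ and use (i).
\end{proof}

Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\sum_iz_i$ under $Q_y$, given the first $t$ messages. Define the decreasing matrix sequence
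\[
\Gamma_t=\Sigma_0-\sum_{j\le t}(m_j-m_{j-1})(m_j-m_{j-1})^T .
\]

\begin{lemma}\label{lem:mono}
For every $y$, $\ Q_y\big(\sup_{t\le\infty}\|\Sigma_t-\Gamma_t\|>n/12\big)\le e^{-K}$.
\end{lemma}
\begin{proof}
Fix a unit vector $u$. Let $\alpha_{i,t}$ and $\beta_{i,t}$ be the conditional first and second moments of $u^Tz_i/D\in[-1,1]$. These are martingales, and at each step only those of the speaker change, say by $\Delta\alpha$ and $\Delta\beta$. The process $X_t=u^T(\Sigma_t-\Gamma_t)u/D^2$ starts at $0$ and has increments $\Delta\beta-2\alpha_{i,t-1}\Delta\alpha$.

Let $U_t=\sum_i(\alpha_{i,t}^2+\beta_{i,t}^2)\in[0,2n]$. For $|h|\le1/36$ put $Z_t=hX_t-18h^2(U_t-U_0)$. Conditionally on the past,
\[
\E\,\Delta Z=-18h^2\,\E\big[(\Delta\alpha)^2+(\Delta\beta)^2\big],\qquad
|\Delta Z|\le3|h|\big(|\Delta\alpha|+|\Delta\beta|\big)\le1 .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $e^{Z_t}$ is a supermartingale. The maximal inequality with $h=\pm a/72$ gives $Q_y(\sup_t|X_t|>an)\le2e^{-a^2n/144}$ for $0<a\le1$. Take $a=1/(24D^2)$ and a union bound over a $1/4$-net of at most $9^d$ unit vectors. The result is at most $2\cdot9^de^{-cn/d^4}\le e^{-K}$. Martingale convergence covers $t=\infty$.
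\end{proof}

\subsection{Proof of Theorem~\ref{th:sim}}
By Lemma~\ref{lem:sparse}, it suffices to build a scheme with finitely many probes and energy $192/n$.

(a) \emph{Phases.} Let $T_0=0$. Let $T_k$ be the first $t>T_{k-1}$ with $\tr(\Gamma_{T_{k-1}}-\Gamma_t)\ge n/24$, or $\infty$ if there is none. Write $\omega_k$, $\Sigma_{(k)}$, $\Gamma_{(k)}$ for the values at time $T_k$, so that $\omega_0=y$. One message lowers $\tr\Gamma_t$ by at most $4D^2\le n/24$. Hence
\[
0\preceq\Gamma_{(k-1)}-\Gamma_{(k)}\preceq(n/12)I .
\]
Let $G_k$ be the event that, for all $j\le k$, Lemma~\ref{lem:post} holds at $T_j$ and $\|\Sigma_{(j)}-\Gamma_{(j)}\|\le n/12$. Put $V_k=\Gamma_{(k-1)}/16$. This matrix is determined by $\omega_{k-1}$ and decreases with $k$. Using $\Sigma_{(j)}\succeq(n/6)I$, we get
\begin{equation}\label{eq:V}
\Sigma_{(k-1)}/32\preceq V_k\preceq\Sigma_{(k-1)}/8\ \text{ on }G_{k-1},\qquad V_k\preceq\Sigma_{(k)}/8\ \text{ on }G_k .
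\end{equation}
In particular $\tr V_k^{-1}\le192/n$ and $V_k\succeq I$ on $G_{k-1}$. Let $k_0=\lceil24D^2\rceil$. On $G_{k_0}$ we have $\Gamma_{(k_0)}\succ0$, while $\tr\Gamma_0\le nD^2$. This forces $T_{k_0}=\infty$, so $\omega_{k_0}$ then contains the whole transcript.

(b) \emph{Deconvolved likelihoods.} Let $w_k$ be the measure of Lemma~\ref{lem:gauss} at time $T_k$, translated by $y$. Define
\[
u_k=\mathbf 1_{G_{k-1}}\,w_{k-1}*\gamma_{\Sigma_{(k-1)}/4-V_k},\qquad
v_k=\mathbf 1_{G_k}\,w_k*\gamma_{\Sigma_{(k)}/4-V_k},\qquad
\bar v_k=\E_Q[v_k\mid\omega_{k-1}] .
\]
We claim that $u_k$ and $\bar v_k$ are close. Both vanish off $G_{k-1}$. On $G_{k-1}$, Lemma~\ref{lem:gauss} and the martingale property of $p_\omega$ give
\[
\|(u_k-\bar v_k)*\gamma_{V_k}\|_1\le\chi_k:=2\kappa+Q(G_k^c\mid\omega_{k-1}).
\]
By~\eqref{eq:V}, $u_k-\bar v_k=\sigma*\gamma_{V_k}$ for a signed measure $\sigma$ of norm at most $2$. Therefore
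\[
|\hat\sigma(\xi)|\le\min\{2,\ \chi_ke^{\xi^TV_k\xi}\}\le2\chi_k^{1/4}e^{\xi^TV_k\xi/4}.
\]
Fourier inversion gives $\|u_k-\bar v_k\|_\infty\le2\chi_k^{1/4}\gamma_{V_k/2}(0)\le2\chi_k^{1/4}$. By Lemma~\ref{lem:mono} and Jensen's inequality,
\begin{equation}\label{eq:close}
\E_{Q_y}\|u_k-\bar v_k\|_\infty\le2(3\kappa)^{1/4}.
\end{equation}

(c) \emph{The scheme.} For any $P\succeq0$, probing along its eigenvectors yields a sample of $\N(Ps,P)$ at energy $\tr P$. The scheme first obtains $Y_1\sim\N(s,V_1)$. We have $u_1(x)=u(x-y)$ for a fixed probability density $u$. The scheme draws $U\sim u$ and sets $y=Y_1-U$. For $k=1,\dots,k_0$ it then performs two steps.
\begin{itemize}
\item \emph{Extend.} Draw $\omega_k$ from $\dfrac{v_k(Y_k)}{\bar v_k(Y_k)}\,Q(d\omega_k\mid\omega_{k-1})$. If $\bar v_k(Y_k)=0$, stop with an arbitrary output.
\item \emph{Refine} (if $k<k_0$). With $P=V_{k+1}^{-1}-V_k^{-1}$, obtain a fresh $O\sim\N(Ps,P)$ and set $Y_{k+1}=V_{k+1}(V_k^{-1}Y_k+O)$.
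\end{itemize}
It outputs the transcript in $\omega_{k_0}$. Each drawn $\omega_k$ lies in $G_k$, because $v_k$ vanishes elsewhere. The energies telescope to the last value of $\tr V_k^{-1}$, which is at most $192/n$.

(d) \emph{The law of the output.} Fix $s$ and consider the measures
\[
\nu_k=u_k(x)\gamma_{V_k}(x-s)\,dx\,Q(d\omega_{k-1}),\qquad
\nu_k'=v_k(x)\gamma_{V_k}(x-s)\,dx\,Q(d\omega_k).
\]
Let $\bar\nu_k$ be $\nu_k$ with $\bar v_k$ in place of $u_k$. The law of $(Y_1,y)$ is exactly $\nu_1$. By construction, the extension step maps $\bar\nu_k$ to $\nu_k'$.

The refinement step maps $\nu_k'$ to $\nu_{k+1}$. To see this, fix $\omega_k$ and suppose that $Y_k\sim\N(s,V_k)$. Then $Y_{k+1}\sim\N(s,V_{k+1})$, and $Y_k-Y_{k+1}$ is independent of $Y_{k+1}$ with law $\gamma_{V_k-V_{k+1}}$. So the weight $v_k(Y_k)$ has conditional mean $(v_k*\gamma_{V_k-V_{k+1}})(Y_{k+1})=u_{k+1}(Y_{k+1})$.

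Restrict all measures to the set $\{y\in s+n\Omega\}$. It carries $P_s$, and the range of $y$ on it has volume $\mathcal V=(2\pi n\sqrt d)^d$. Both steps preserve $y$ and contract $L^1$ distances. By~\eqref{eq:close}, each replacement of $\nu_k$ by $\bar\nu_k$ costs at most $2\mathcal V(3\kappa)^{1/4}$.

The $\omega$-marginal of $\nu_{k_0}'$ has $Q$-density $\mathbf 1_{G_{k_0}}(w_{k_0}*\gamma_{\Sigma_{(k_0)}/4})(s)$. On $G_{k_0}$ this is within $\kappa$ of the density $p_\omega(s)$ of $P_s$ for the whole transcript. Off $G_{k_0}$ we use $p_\omega\le e^{8d}$ and Lemma~\ref{lem:mono}. Altogether, the TV between the simulated law and $P_s$ is at most
\[
\mathcal V\big(2k_0(3\kappa)^{1/4}+\kappa+e^{8d-K}\big)\le\exp(Cd\log n-K/32)\le\eta
\]
when $C_2$ is large. The bound does not depend on $s$.\qed

\section{The proof of Theorem~\ref{th:exact}}\label{app:exact}

Choose $\lambda'>\lambda$ with $q\le\exp(-2\epsilon-\lambda'^2t/2)$, and let $\phi(z)\propto e^{-(\lambda'-\lambda)\|z\|}$. We use~\eqref{eq:conv} with $T=\infty$. By Lemma~\ref{lem:prod}, $\tilde\rho_i\le\rho_i\le e^\epsilon\tilde\rho_i$ for some $\lambda'$-log-Lipschitz functions $\tilde\rho_i$. These are integrable and hence bounded.

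Let $F=\tilde\rho_1*\tilde\rho_2$. Putting one derivative on each factor gives a bound that does not involve $d$:
\[
\Delta F(x)=\int\nabla\tilde\rho_1(x-z)^T\nabla\tilde\rho_2(z)\,dz\le\lambda'^2F(x).
\]
The heat equation and Gronwall's inequality then give $\gamma_{tI}*F\le e^{\lambda'^2t/2}F$. Hence
\begin{equation}\label{eq:pair}
q\,\gamma_{tI}*\rho_1*\rho_2\le\rho_1*\rho_2 .
\end{equation}

Define $\mathcal Tf=(f-q\,\gamma_{tI}*f)/(1-q)$. This is convolution with a finite signed measure of total mass one. Its inverse is convolution with the probability law $(1-q)\sum_{j\ge0}q^j\gamma_{jtI}$. Let $m=\lfloor n/2\rfloor$ and $v_\omega=\mathcal T^mp_\omega$. Apply one copy of $\mathcal T$ to each of $m$ disjoint pairs of factors in~\eqref{eq:conv}. Then~\eqref{eq:pair} shows that $v_\omega\ge0$.

Since $\int p_\omega(x)\,Q(d\omega)=1$ for every $x$, Fubini's theorem gives $\int v_\omega(x)\,Q(d\omega)=1$ for every $x$. So on observing $x=s+\zeta$ we may draw $\omega$ from $v_\omega(x)\,Q(d\omega)$. The result has $Q$-density $\E\,v_\omega(s+\zeta)=(\mathcal T^{-m}v_\omega)(s)=p_\omega(s)$. Its law is therefore $P_s$.\qed

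\section{The proof of Theorem~\ref{th:coord}}\label{app:coord}

We hide a sign in bumps placed at random points, as in lower bounds for estimating smooth functionals (Nemirovski, 2000). The lemma is a soft-covering argument (Han and Verd\'u, 1993), made uniform over adaptive schemes.

\subsection{Supporting Lemma}
\begin{lemma}\label{lem:cover}
For large $d$ there are finite sets $S_+,S_-$ of vectors with first coordinate $0$, all at mutual distance at least $1$, with the following property. Let $B>0$ and $R=d/(200\sqrt B)$. For any scheme with energy $B$, the output laws for $s$ uniform on $RS_+$ and for $s$ uniform on $RS_-$ are within TV $0.02$.
\end{lemma}
\begin{proof}
Let $\nu=\N(0,I/(d-1))$ on the hyperplane $u^{(1)}=0$. Let each of $S_\pm$ consist of $N=\lceil e^{d/30}\rceil$ independent samples, with empirical measure $\nu_\pm$. By the chi-square tail bound, two samples are closer than $1$ with probability at most $e^{-0.09(d-1)}$. So the separation holds with probability tending to one.

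The positivity sets of quadratic polynomials have VC dimension at most $(d+1)^2$. Over a class of VC dimension $v$, the expected largest deviation of an empirical measure is at most $C\sqrt{v/N}$ (Vershynin, 2018, Section~8.3). So we can fix separated sets for which $\nu_\pm$ and $\nu$ differ by at most $Cd/\sqrt N$ on all these positivity sets.

Now take any scheme, and let $s=Ru$ with $u\sim\nu$. Let $O$ consist of the coins and answers of the scheme. The posterior of $s$ is always Gaussian, with covariance at most $R^2I/(d-1)$. By the chain rule, the mutual information between $u$ and $O$ is
\[
\mathcal I\le\frac{BR^2}{2(d-1)}\le\frac d{40000}.
\]
Let $\ell_O(u)$ be the density of $O$ given $u$ relative to its marginal law, and let $M=e^{d/100}$. Under the joint law, $\E(\log\ell_O(u))_+\le\mathcal I+1$. So $\ell_O(u)>M$ has probability at most $0.01$ for large $d$.

The function $\log\ell_O$ is a quadratic polynomial in $u$. Integrating over level sets gives, for both signs,
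\[
\int\ell_O\,d\nu_\pm\ge\int\min\{\ell_O,M\}\,d\nu-CMd/\sqrt N .
\]
The left sides are the densities of the two laws of $O$ under comparison. Their common lower bound has mean at least $0.99-CMd/\sqrt N\ge0.98$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:coord}}
Let $\chi(u)=u^{(1)}(1-4\|u\|^2)_+^3$ and
\[
\Phi(u)=\tfrac12\|u\|^2+c_0\sum_{v\in S_+}\chi(u-v)-c_0\sum_{v\in S_-}\chi(u-v).
\]
The bumps do not overlap, and $\|\nabla^2\chi\|\le C$. So $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$ for a small absolute $c_0$. Let $ng$ be the convex conjugate of $s\mapsto\frac{2R^2}{3n\mu}\Phi(s/R)$, and put $g_i=g$. (Any linear part of $g$ can be absorbed by a public shift of the $\theta_i$.) Then Assumption~\ref{as:f} holds with $L=3\mu$, and
\[
x^*(s)=\frac{2R}{3n\mu}\nabla\Phi(s/R),\qquad x_1^*(s)=\pm\frac{2c_0R}{3n\mu}\quad\text{for }s\in RS_\pm .
\]
Choose the sign uniformly, and then $s$ uniformly in $RS_\pm$. By Lemma~\ref{lem:cover}, every scheme with energy $B$ misses the sign with probability at least $0.49$.

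Under~\eqref{eq:n}, take $B=768\lambda^2/n$. By Theorem~\ref{th:sim}, on the $\phi$-split of $s$, the output $\hat x_1$ misses the sign with probability at least $0.48$. Its expected error is thus at least $cR/(n\mu)$, which has order $d/(\lambda\mu\sqrt n)$.

For general $n\ge2$, apply Theorem~\ref{th:exact} with $t=\lambda^{-2}$ and $q=e^{-3}$. The variable $N$ there dominates a binomial variable with parameters $m=\lfloor n/2\rfloor$ and $q$. By the Paley--Zygmund inequality, $N\ge mq/2$ with probability at least $q/8$. Given such an $N$, the observation $s+\zeta$ comes from a scheme with energy at most $B=2d\lambda^2/(mq)$. With this $B$, the same argument gives an expected error of at least $c\sqrt d/(\lambda\mu\sqrt n)$.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
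\item Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. \emph{STOC}.
\item Beimel, A., Nissim, K., and Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. \emph{CRYPTO}.
\item Brenner, H. and Nissim, K. (2010). Impossibility of differentially private universally optimal mechanisms. arXiv:1008.0256.
\item Chaudhuri, K., Monteleoni, C., and Sarwate, A.D. (2011). Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12.
\item Ding, T., Zhu, S., He, J., Chen, C., and Guan, X. (2022). Differentially private distributed optimization via state and direction perturbation in multiagent systems. \emph{IEEE Trans. Autom. Control}, 67.
\item Han, T.S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 39.
\item Hosseini, K., Lovett, S., and Yaroslavtsev, G. (2018). Optimality of linear sketching under modular updates. arXiv:1809.09063.
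\item Huang, Z., Mitra, S., and Vaidya, N. (2015). Differentially private distributed optimization. \emph{ICDCN}.
\item Kairouz, P., Oh, S., and Viswanath, P. (2014). Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546.
\item Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156.
\item Li, Y., Nguyen, H.L., and Woodruff, D.P. (2014). Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}.
\item Liu, Y., Chen, W.-N., \"Ozg\"ur, A., and Li, C.T. (2024). Universal exact compression of differentially private mechanisms. \emph{NeurIPS}.
\item Lowy, A. and Razaviyayn, M. (2021). Private federated learning without a trusted server: Optimal algorithms for convex losses. arXiv:2106.09779.
\item Maithripala, M., Qiu, C., and Lin, Z. (2026). Communication-efficient differentially private gradient tracking for distributed optimization via local updates. arXiv:2610.04854.
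\item McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. \emph{FOCS}.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.}, 1738.
\item Nozari, E., Tallapragada, P., and Cort\'es, J. (2017). Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. \emph{Automatica}, 81.
\item Salgia, S., Pavlovic, N., Chi, Y., and Zhao, Q. (2025). Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xie, A., Yi, X., Wang, X., Cao, M., and Ren, X. (2023a). Compressed differentially private distributed optimization with linear convergence. arXiv:2304.01779.
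\item Xie, A., Yi, X., Wang, X., Cao, M., and Ren, X. (2023b). Differentially private and communication-efficient distributed nonconvex optimization algorithms. arXiv:2307.16656.
\end{list}

\end{document}
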